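\documentclass{article}
\usepackage{times}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Convergence Proof for Low-Precision SVRG\\ with Gradient Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed training saves communication by clipping gradients and rounding them to a few bits.
Yu, Wu and Huang proved that their algorithm LPC-SVRG does so without losing the $O(1/T)$ rate of proximal SVRG on nonconvex composite problems.
We give a self-contained proof of this theorem in about one page.
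The main observation is that clipping with parameter $\lambda$ projects a vector $u$ onto a box containing $\lambda u$, and that everything done afterwards is centered noise.
One calculation then covers all three communication schemes, and neither a count of clipped coordinates nor a Lyapunov function is needed.
The proof allows a larger step size and gives a smaller bound.
Its two lemmas also yield the rates of the accelerated algorithm ALPC-SVRG.
\end{abstract}

\section{INTRODUCTION}
When many workers train one model, exchanging gradients can cost more than computing them.
Quantization shortens the messages.
Clipping the largest coordinates first permits a finer quantization grid, at the price of a biased gradient estimate.

Yu, Wu and Huang \cite{ywh} combined both operations with SVRG \cite{jz} in the algorithm LPC-SVRG.
Their main result \cite[Theorem 2]{ywh} states that the full-precision convergence rate survives the bias.
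Its proof bounds the gradient error through five lemmas, with a separate calculation for each of three communication schemes.
It then imports a descent inequality from \cite{reddi} and builds a Lyapunov function whose coefficients solve a backward recursion.
We show that most of this can be removed.

\medskip\noindent
\textbf{Contribution.}
The problem to be solved is
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}P(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{a=1}^n f_a(x),
\end{equation}
with smooth, possibly nonconvex $f_a$ and convex, possibly nonsmooth $h$.

\medskip\noindent
(1) We bound the gradient error of all three schemes by one argument and with one constant (Lemma~\ref{lem:error}).
The number of clipped coordinates, which multiplies the bias term in \cite{ywh}, is replaced by at most $1$.

\medskip\noindent
(2) We deduce a stronger form of the main theorem of \cite{ywh} from this bound, a short descent lemma and one use of Cauchy--Schwarz (Theorem~\ref{thm:main} and Corollary~\ref{cor:original}).
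The whole proof is Section~\ref{sec:proof}. It has no auxiliary sequence and no free parameter.

\medskip\noindent
(3) As a by-product, we derive both accelerated rates of \cite{ywh} from the same two lemmas (Theorem~\ref{thm:acc}).
The main proof does not depend on this part.

\section{RELATED WORK}
\textbf{Nonconvex proximal SVRG.}
The Lyapunov argument followed in \cite{ywh} is due to Reddi et al.\ \cite{reddi}.
Li and Li \cite{ll18} replaced it by Young's inequality with iteration-dependent weights, and shortened their proof in \cite{ll22}.
This is the simplest full-precision analysis that we know, and our descent inequality \eqref{eq:descent} is essentially the one in \cite[Appendix A]{ll22}.
We derive it through the minimum of the proximal model, a quantity known as the forward--backward envelope \cite{pb,fh}.
Bounding the distance to the reference point by Cauchy--Schwarz is also a familiar device; see \cite{ah,ge} for the case $h=0$.

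\medskip\noindent
\textbf{Gradient compression.}
Unbiased stochastic rounding is analyzed in \cite{qsgd}, and it is combined empirically with clipping in \cite{terngrad}.
Measuring a biased compressor by its relative Euclidean error is standard \cite{bez}.
We apply this viewpoint to the clipping step alone and treat the rounding as orthogonal noise.

\medskip\noindent
The shortest route to \cite[Theorem 2]{ywh} that we can assemble from earlier proofs inserts the five error lemmas of \cite{ywh} into the argument of \cite{ll22}.
Compared with that route, our proof
(1) replaces the split into clipped and unclipped coordinates by one projection inequality;
(2) replaces the three scheme-by-scheme calculations by one;
(3) sums over an epoch without weights.
The first two points are the new ingredients, while the third uses the known tools credited above.

\section{PRELIMINARY}
\subsection{Quantization}
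Fix a number of bits $b\ge2$ and put $q=2^{b-1}-1$.
For a scale $\delta>0$, the quantizer $Q_\delta$ of \cite{ywh} acts on $u\in\R^d$ in two stages.
It first \emph{clips} $u$, that is, takes its Euclidean projection onto the box
\[
K_\delta=[-(q+1)\delta,\;q\delta]^d .
\]
It then \emph{rounds} each coordinate at random to one of the two adjacent multiples of $\delta$, with the probabilities that preserve its mean.
A random variable confined to an interval of length $\delta$ has variance at most $\delta^2/4$.
Hence the rounding error has mean zero and mean squared norm at most $d\delta^2/4$.
The scale $\delta=0$ occurs only with input $0$, and we set $Q_0(0)=0$.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $x^*$ for a minimizer of \eqref{eq:problem}, and $\Delta=P(x^0)-P(x^*)$ for the initial gap, which we may assume finite.
The proximal operator and the gradient mapping are
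\[
\prox_{\eta h}(x)=\argmin_y\Big\{h(y)+\frac{\|y-x\|^2}{2\eta}\Big\},\qquad
G_\eta(x)=\frac{x-\prox_{\eta h}(x-\eta\nabla f(x))}{\eta}.
\]
We repeatedly use the fact that a $\nu$-strongly convex function $\phi$ with minimizer $y$ satisfies
\begin{equation}\label{eq:sc}
\phi(y)+\tfrac{\nu}{2}\|w-y\|^2\le\phi(w)\qquad\text{for all }w.
\end{equation}

\subsection{Assumption}
The following conditions hold throughout.
\begin{assumption}
Sample indices are drawn independently and uniformly from $\{1,\dots,n\}$, and each rounding uses fresh randomness.
\end{assumption}
\begin{assumption}
Each $\nabla f_a$ is $L$-Lipschitz, and $h$ is proper, closed and convex.
\end{assumption}

\section{CONVERGENCE OF SVRG WITH CLIPPING AND ROUNDING}
\subsection{Algorithm and Communication Schemes}\label{sec:alg}
There are $N$ workers, the mini-batch size is $B$, and $\lambda\in(0,1]$ is the clipping parameter.
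Given a current point $x$ and a reference point $\tilde x$, let $g_a=\nabla f_a(x)-\nabla f_a(\tilde x)$.
Worker $i$ averages $g_a$ over $B$ sampled indices to obtain $u^i$, and sends $\tilde u^i=Q_{\delta^i}(u^i)$.
The scales $\delta^i$ and the aggregate $\tilde u$ depend on the scheme.

\medskip\noindent
\textbf{(a) Broadcast.} Here $\delta^i=\lambda\|u^i\|_\infty/q$ and $\tilde u=\frac1N\sum_i\tilde u^i$.

\smallskip\noindent
\textbf{(b) Parameter server.} All $\delta^i$ equal $\delta=\max_j\lambda\|u^j\|_\infty/q$, and $\tilde u=\frac1N\sum_i\tilde u^i$.

\smallskip\noindent
\textbf{(c) Parameter server with re-quantization.} The scales are as in (b), and $\tilde u=Q_\delta(\frac1N\sum_i\tilde u^i)$.

\medskip\noindent
The gradient estimate is $v(x,\tilde x)=\tilde u+\nabla f(\tilde x)$.
Starting from $\tilde x^0=x^0$, LPC-SVRG runs epochs $s=0,\dots,S-1$ of the form
\[
x_0=\tilde x^s,\qquad
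x_{t+1}=\prox_{\eta h}\big(x_t-\eta\,v(x_t,\tilde x^s)\big)\quad(0\le t<m),\qquad
\tilde x^{s+1}=x_m .
\]
The output $x_{out}$ is drawn uniformly from the $T=Sm$ iterates $x_t$ with $t<m$.

\subsection{Theoretical Analysis}
Let $d_\lambda$ bound the number of clipped coordinates of every $u^i$ during the run.
As in the statements and proofs of \cite{ywh}, it is treated as a deterministic constant.
We use only whether it is zero. Define
\[
A=\frac{d\lambda^2}{4q^2},\qquad \chi=\min\{d_\lambda,1\},\qquad
\zeta=A+\chi(1-\lambda)^2+\frac1{NB}.
\]

\begin{lemma}\label{lem:error}
Fix $x,\tilde x$ and let $V=\max_a\|g_a\|^2$. In each of the schemes (a), (b) and (c),
\[
\E\|v(x,\tilde x)-\nabla f(x)\|^2\le2\zeta V\le 2\zeta L^2\|x-\tilde x\|^2 .
\]
In scheme (a), the same holds with $V=\frac1n\sum_a\|g_a\|^2$.
\end{lemma}

\noindent
The second lemma is deterministic, so it is indifferent to bias.

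\begin{lemma}\label{lem:step}
Let $\eta>0$, $h(x)<\infty$, $v\in\R^d$, $x^+=\prox_{\eta h}(x-\eta v)$ and $e=v-\nabla f(x)$. Put
\[
M(w)=f(x)+\ip{\nabla f(x)}{w-x}+h(w)+\frac{\|w-x\|^2}{2\eta}.
\]
Then
\begin{align}
P(x^+)+\frac{1-\eta L}{2\eta}\|x^+-x\|^2
&\le\min M+\frac\eta2\|e\|^2\label{eq:model}\\
&\le P(x)-\frac\eta2\|G_\eta(x)\|^2+\frac\eta2\|e\|^2.\label{eq:descent}
\end{align}
\end{lemma}

\begin{theorem}\label{thm:main}
Let $\eta=\rho/L$, where $\rho>0$ and
\begin{equation}\label{eq:cond}
m(m-1)\rho^2\zeta+\rho\le1 .
\end{equation}
Then, in each of the schemes (a), (b) and (c), LPC-SVRG satisfies
\[
\E\|G_\eta(x_{out})\|^2\le\frac{2L\Delta}{\rho T}.
\]
\end{theorem}

\begin{corollary}[{\cite[Theorem 2]{ywh}}]\label{cor:original}
Let $\kappa=1/4$ for schemes (a) and (b), and $\kappa=3/8$ for scheme (c).
If $\eta=\rho/L$, $0<\rho<1/2$ and
\[
8m^2\rho^2\Big[\frac{\kappa d\lambda^2}{(2^{b-1}-1)^2}+d_\lambda(1-\lambda)^2+\frac1{NB}\Big]+\rho\le1,
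\]
then
\[
\E\|G_\eta(x_{out})\|^2\le\frac{2L(P(x^0)-P(x^*))}{\rho(1-2\rho)T}.
\]
\end{corollary}

\noindent
Indeed, the bracket is at least $\zeta$, so \eqref{eq:cond} holds, and $0<1-2\rho<1$.

\medskip\noindent
\emph{Remarks.}
Taking $\chi=1$ is always valid, so \eqref{eq:cond} can be checked before the run, with no knowledge of how many coordinates will be clipped.
For $m=1$ the algorithm is proximal gradient descent, and \eqref{eq:cond} reduces to the usual $\eta\le1/L$.

\section{THE ACCELERATED ALGORITHM}
ALPC-SVRG adds Katyusha momentum \cite{kat}. As in \cite{ywh}, we analyze it under scheme (a).
Let $h$ be $\sigma$-strongly convex with $\sigma\ge0$, and start from $y_0=z_0=\tilde x^0=x^0$.
Given weights $\tau_1,\tau_2$, of which $\tau_1$ may depend on the epoch, put
\[
\gamma=1-\tau_1-\tau_2,\qquad\alpha=\frac1{6\tau_1L},\qquad\theta=1+\alpha\sigma,\qquad W=\sum_{t=0}^{m-1}\theta^t .
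\]
Step $k=sm+t$ of epoch $s$ computes
\begin{align*}
x_{k+1}&=\tau_1z_k+\tau_2\tilde x^s+\gamma y_k,\\
y_{k+1}&=\prox_{h/(4L)}\big(x_{k+1}-v(x_{k+1},\tilde x^s)/(4L)\big),\\
z_{k+1}&=\prox_{\alpha h}(z_k-\alpha\hat v_{k+1}).
\end{align*}
Here $\hat v_{k+1}$ is $\nabla f(\tilde x^s)$ plus the unquantized average of $g_a$ over a second mini-batch of size $B$, common to all workers.
The next reference point is $\tilde x^{s+1}=W^{-1}\sum_{t=0}^{m-1}\theta^ty_{sm+t+1}$.

\begin{theorem}\label{thm:acc}
Let every $f_a$ be convex, and let $\frac\zeta2+\frac1{2B}\le\tau_2\le\frac12$.

\noindent(i) If $\sigma>0$, $m\le\frac{3L}{2\sigma}$ and $\tau_1=\sqrt{\frac{m\sigma}{6L}}$, then
\[
\E P(\tilde x^S)-P(x^*)\le\frac{3\Delta}{\tau_2}\Big(1+\sqrt{\frac{\sigma}{6Lm}}\Big)^{-Sm}.
\]
(ii) If $\sigma=0$ and $\tau_1=\frac2{s+4}$ in epoch $s$, then
\[
\E P(\tilde x^S)-P(x^*)\le\frac{8m\Delta+12L\|x^0-x^*\|^2}{\tau_2\,m\,(S+4)^2}.
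\]
\end{theorem}

\noindent
The choice of $\tau_2$ in \cite[Theorems 3 and 4]{ywh} lies in this range.
Those theorems are written in $O(\cdot)$ notation, which leaves implicit the dependence on $\tau_2$ and the constant $6$ in the contraction factor $1+\alpha\sigma$ reached by their proof.
The bounds above are their explicit forms.

\section{CONCLUSION}
Once the quantizer is viewed as a projection followed by centered noise, the three communication schemes of LPC-SVRG need no separate treatment.
The convergence theorem then follows by summing one descent inequality, under a weaker condition and with a better constant than originally stated.

\clearpage
\section*{Supplementary Materials}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
For either choice of $V$, Jensen's inequality and $\|\cdot\|_\infty\le\|\cdot\|$ give $\E\|u^i\|^2\le V$ and $\E[d(\delta^i)^2/4]\le AV$.

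Let $c^i$ be the projection of $u^i$ onto $K_{\delta^i}$.
In every scheme this box contains $\lambda u^i$, so $c^i$ is at least as close to $u^i$ as $\lambda u^i$ is.
Also $c^i=u^i$ if $\chi=0$. Thus
\begin{equation}\label{eq:clip}
\|c^i-u^i\|\le\chi(1-\lambda)\|u^i\|.
\end{equation}
Write $\bar c,\bar u,\bar g$ for the averages of the $c^i$, the $u^i$ and the $g_a$. Then
\[
v(x,\tilde x)-\nabla f(x)=\tilde u-\bar g=(\bar c-\bar g)+\xi_1+\xi_2,
\]
where $\xi_1=\frac1N\sum_i(\tilde u^i-c^i)$ is the workers' average rounding error and $\xi_2=\tilde u-\frac1N\sum_i\tilde u^i$ is the server's rounding error, if any.
(The server never clips, since $K_\delta$ is convex.)
Each $\xi_j$ has mean zero given everything drawn before it, so the three terms are orthogonal in expectation.
Also $\E\|\xi_j\|^2\le AV$, using Jensen's inequality for $\xi_1$. Therefore
\begin{align*}
\E\|\tilde u-\bar g\|^2
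&\le2AV+2\E\|\bar c-\bar u\|^2+2\E\|\bar u-\bar g\|^2\\
&\le2AV+2\chi(1-\lambda)^2V+\frac{2V}{NB}=2\zeta V .
\end{align*}
The second line uses \eqref{eq:clip} and the fact that $\bar u$ averages $NB$ independent vectors with mean $\bar g$ and second moment at most $V$.
Finally, $V\le L^2\|x-\tilde x\|^2$ by smoothness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
By smoothness of $f$, the left side of \eqref{eq:model} is at most $M(x^+)$.
The point $x^+$ minimizes the $\frac1\eta$-strongly convex function $M+\ip{e}{\cdot}$, so \eqref{eq:sc} gives, for every $w$,
\[
M(x^+)\le M(w)+\ip{e}{w-x^+}-\frac{\|w-x^+\|^2}{2\eta}\le M(w)+\frac\eta2\|e\|^2 .
\]
This proves \eqref{eq:model}.
The minimizer of $M$ itself is $x-\eta G_\eta(x)$, and $M(x)=P(x)$. So \eqref{eq:sc} with $w=x$ gives \eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an epoch $s$ and let $H=\sum_{t=0}^{m-1}\|x_{t+1}-x_t\|^2$.
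By Cauchy--Schwarz, $\|x_t-x_0\|^2\le tH$.
Lemma~\ref{lem:error}, applied conditionally on the past, thus bounds the errors $e_t=v(x_t,x_0)-\nabla f(x_t)$ by
\[
\sum_{t=0}^{m-1}\E\|e_t\|^2\le2\zeta L^2\sum_{t=0}^{m-1}t\,\E H=m(m-1)\zeta L^2\,\E H .
\]
Summing \eqref{eq:descent} over the epoch now gives
\[
\frac\eta2\sum_{t=0}^{m-1}\E\|G_\eta(x_t)\|^2
\le\E\big[P(\tilde x^s)-P(\tilde x^{s+1})\big]+\frac{m(m-1)\rho^2\zeta+\rho-1}{2\eta}\,\E H .
\]
The last term is nonpositive by \eqref{eq:cond}.
Summing over $s$ yields $\frac{\eta T}{2}\E\|G_\eta(x_{out})\|^2\le\Delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:acc}}
The comparison point, the cancellation of the variance by the $\tau_2$ term and the epoch weights below come from Katyusha \cite{kat}.
The estimates $v$ and $\hat v$ are each compared with the true gradient, so the bound on $v-\hat v$ used in \cite{ywh} is not needed.
Put
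\[
F_k=\E P(y_k)-P(x^*),\quad\tilde F_s=\E P(\tilde x^s)-P(x^*),\quad R_k=\E\|z_k-x^*\|^2,\quad\mu=\frac{\tau_1}{2\alpha}=3L\tau_1^2 .
\]
In both parts of the theorem $\tau_1\le\frac12$, so $\gamma\ge0$.

\begin{lemma}\label{lem:acc}
Under the hypotheses of Theorem~\ref{thm:acc}, every step $k$ of epoch $s$ satisfies
\[
F_{k+1}+\theta\mu R_{k+1}\le\gamma F_k+\mu R_k+\tau_2\tilde F_s .
\]
\end{lemma}

\begin{proof}
Condition on the past and abbreviate $x=x_{k+1}$, $\tilde x=\tilde x^s$, $z=z_k$, $z^+=z_{k+1}$.
Let $\ell(w)=f(x)+\ip{\nabla f(x)}{w-x}+h(w)$, which is convex and at most $P$, and let $D=P(\tilde x)-\ell(\tilde x)\ge0$.
A convex $L$-smooth function $f_a$ satisfies \cite[Theorem 2.1.5]{nes}
\[
\|\nabla f_a(x)-\nabla f_a(\tilde x)\|^2\le2L\big[f_a(\tilde x)-f_a(x)-\ip{\nabla f_a(x)}{\tilde x-x}\big],
\]
so $\frac1n\sum_a\|g_a\|^2\le2LD$.
Let $e=v(x,\tilde x)-\nabla f(x)$ and $\hat e=\hat v_{k+1}-\nabla f(x)$.
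Lemma~\ref{lem:error} and the independence of the samples give
\begin{equation}\label{eq:noise}
\E\|e\|^2\le4\zeta LD,\qquad\E\hat e=0,\qquad\E\|\hat e\|^2\le2LD/B .
\end{equation}

Apply \eqref{eq:model} with $\eta=1/(4L)$, and bound $\min M$ by the value of $M$ at the point
$\tau_1z^++\tau_2\tilde x+\gamma y_k=x+\tau_1(z^+-z)$. By convexity of $\ell$,
\[
P(y_{k+1})\le\tau_1\ell(z^+)+\tau_2\big(P(\tilde x)-D\big)+\gamma P(y_k)+2L\tau_1^2\|z^+-z\|^2+\frac{\|e\|^2}{8L}.
\]
The point $z^+$ minimizes $\tau_1\ell+\tau_1\ip{\hat e}{\cdot}+\mu\|\cdot-z\|^2$, which is $2\theta\mu$-strongly convex. By \eqref{eq:sc} at $x^*$,
\[
\tau_1\ell(z^+)+\mu\|z^+-z\|^2+\theta\mu\|z^+-x^*\|^2\le\tau_1P(x^*)+\mu\|z-x^*\|^2+\tau_1\ip{\hat e}{x^*-z^+}.
\]
By Young's inequality,
\[
\tau_1\ip{\hat e}{x^*-z^+}\le\tau_1\ip{\hat e}{x^*-z}+L\tau_1^2\|z^+-z\|^2+\frac{\|\hat e\|^2}{4L}.
\]
Add the last three displays. The terms in $\|z^+-z\|^2$ cancel because $\mu=3L\tau_1^2$.
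By \eqref{eq:noise}, the terms involving $e$, $\hat e$ and $D$ have total expectation at most $(\frac\zeta2+\frac1{2B}-\tau_2)D\le0$.
Subtracting $P(x^*)$ and averaging over the past proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Let $Y_0=W\Delta$ and $Y_{s+1}=\sum_{t=0}^{m-1}\theta^tF_{sm+t+1}$. Convexity of $P$ gives $W\tilde F_s\le Y_s$.
With the parameters of epoch $s$, define
\[
\Psi_s=\gamma F_{sm}+\mu R_{sm}+\tau_2Y_s,\qquad\text{so that}\qquad\tau_2W\tilde F_s\le\Psi_s .
\]
Multiplying Lemma~\ref{lem:acc} at $k=sm+t$ by $\theta^t$ and summing over $t$ gives
\begin{equation}\label{eq:epoch}
\theta^m\big(\gamma F_{(s+1)m}+\mu R_{(s+1)m}\big)+(1-\theta\gamma)Y_{s+1}\le\Psi_s .
\end{equation}

(i) Here $\theta=1+\sqrt{\sigma/(6Lm)}=1+\tau_1/m$, so
\[
\theta\gamma+\theta^m\tau_2\le\theta^m(1-\tau_1)\le\exp(\tau_1)(1-\tau_1)\le1 .
\]
Hence \eqref{eq:epoch} implies $\theta^m\Psi_{s+1}\le\Psi_s$.
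Since $\mu=m\sigma/2$, inequality \eqref{eq:sc} for $P$ gives $\mu R_0\le m\Delta$.
As $W\ge m$, it follows that $\Psi_0\le3W\Delta$, and so $\tau_2\tilde F_S\le3\Delta\theta^{-Sm}$.

(ii) Here $\theta=1$ and $W=m$. Let $p=1/\tau_1=(s+4)/2$ and multiply \eqref{eq:epoch} by $p^2$.
On the left, the coefficients of $R_{(s+1)m}$, of $F_{(s+1)m}$ and of each remaining $F_k$ in $Y_{s+1}$ are
\[
3L,\qquad p^2,\qquad\tau_2p^2+p .
\]
In $(p+\frac12)^2\Psi_{s+1}$ the corresponding coefficients are
\[
3L,\qquad p^2-\tfrac14,\qquad\tau_2p^2+\tau_2(p+\tfrac14),
\]
which are no larger. Thus $(s+4)^2\Psi_s$ is nonincreasing, and
\[
\tau_2m(S+4)^2\tilde F_S\le16\Psi_0\le8m\Delta+12L\|x^0-x^*\|^2 .\qedhere
\]
\end{proof}

\end{document}
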